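# ON MISROUTED PATHS IN THE INTEGER TWO-FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

In an undirected two-commodity network with integer data satisfying the cut condition, the whole demand can be sent along paths from the sources to the sinks, but some paths may have to end at the wrong sink. For a given graph with two terminal pairs, we bound the worst-case number of such paths, from above and below, in terms of two kinds of rooted minors, derived from Möbius ladders and from $K_{3,n}$. When one minor of each kind is excluded, max integer flow $\ge$ min cut $-\,C$, where $C$ depends only on the excluded minors.

## 1. Introduction

**1.1.** Let $G=(V,E)$ be a finite undirected graph with four distinct *terminals* $s_1,t_1,s_2,t_2$. The pairs $z_\alpha=s_\alpha t_\alpha$, $\alpha=1,2$, are the *demand edges*. Put $Z=\{z_1,z_2\}$ and call $G\cup Z$ the *augmented graph*. For $X\subseteq V$, let $\delta X$ be the set of edges of $G$ with exactly one end in $X$.

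Capacities $c\colon E\to\mathbf Z_+$ and demands $d_1,d_2\in\mathbf Z_+$ satisfy the *cut condition* if

$$c(\delta X)\ \ge\ \sum\{d_\alpha;\ X\text{ contains exactly one end of }z_\alpha\}\qquad\text{for all }X\subseteq V.$$

By Hu's theorem [3], the demands can then be met by a half-integer two-flow. An integer two-flow need not exist.

**1.2.** A *delivery* is a family of $d_1+d_2$ paths, using each edge $e$ at most $c(e)$ times, of which exactly $d_\alpha$ begin at $s_\alpha$ and exactly $d_\alpha$ end at $t_\alpha$. Under the cut condition a delivery always exists, by the max-flow min-cut theorem. A path from $s_1$ to $t_2$, or from $s_2$ to $t_1$, is *misrouted*. Thus an integer two-flow is a delivery without misrouted paths.

Consider the least number of misrouted paths in a delivery. Let $\mu(G,Z)$ be its supremum over all $c,d_1,d_2$ satisfying the cut condition and over all choices of which end of each $z_\alpha$ is the source.

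**1.3.** Lomonosov [5] proved that max integer flow $\ge$ min cut $-1$ when $G\cup Z$ is planar. His Theorem 2 gives more. In the exceptional networks, all but two units are routed integrally and a subdivided $K_4$ is left over, which carries two misrouted paths. Hence

$$\mu(G,Z)\le 2\quad\text{whenever }G\cup Z\text{ is planar}.$$

The number of misrouted paths is also the quantity $\|f_s\|+\|f_t\|$ studied in his proof.

We ask what, in an arbitrary graph, can force many paths to be misrouted. There turn out to be exactly two causes.

**1.4. Definition.** A *pattern* is one of the following graphs with two demand edges, where $k\ge2$.

(1.4.1) $M_k$ consists of two disjoint paths $u_1\dots u_k$ and $v_1\dots v_k$ and the *rungs* $u_iv_i$. Its demand edges are $u_1v_k$ and $v_1u_k$.

(1.4.2) $N_k$ has vertices $a_1,a_2,a_3,w_0,w_1,\dots,w_k$. Each of $w_1,\dots,w_k$ is adjacent to $a_1,a_2,a_3$, and $w_0$ is adjacent to $a_2,a_3$. Its demand edges are $a_1w_0$ and $a_2a_3$.

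The augmented graph of $M_k$ is the Möbius ladder with $k$ rungs. That of $N_k$ is $K_{3,k+1}$ with one more edge.

We say that $(G,Z)$ *contains* a pattern if the vertices of the pattern can be represented by disjoint connected vertex sets of $G$ so that its edges are represented by edges of $G$, and its two demand edges by $z_1,z_2$ in either order.

**1.5. Theorem 1.** *For every $k\ge2$ there is a constant $C(k)=2^{O(k^8)}$ such that $\mu(G,Z)\le C(k)$ whenever $(G,Z)$ contains neither $M_k$ nor $N_k$.*

**Theorem 2.** *Let $k\ge1$. If $(G,Z)$ contains $M_{2k}$, then $\mu(G,Z)\ge2k$. If it contains $N_{2k}$, then $\mu(G,Z)\ge 2k/3$.*

Theorem 1 gives an additive max-flow min-cut theorem. Let $\tau$ be the least capacity of a cut separating both terminal pairs, and let $\nu$ be the largest total value of an integer two-flow.

**Corollary 1.** *If $(G,Z)$ contains neither $M_k$ nor $N_k$, then $\nu\ge\tau-C(k)$ for all integer capacities.*

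Indeed, let $\lambda_\alpha$ be the least capacity of a cut separating $s_\alpha$ from $t_\alpha$. The maximum fractional two-flow has value $\tau$ [3], so $\lambda_1+\lambda_2\ge\tau$. Choose integers $0\le d_\alpha\le\lambda_\alpha$ with sum $\tau$. They satisfy the cut condition, so we may apply Theorem 1 and discard the misrouted paths.

**Corollary 2.** *Let $\mathcal G$ be a minor-closed class of graphs.*

(a) *$\mu$ is bounded on the pairs $(G,Z)$ with $G\cup Z\in\mathcal G$ if and only if $\mathcal G$ omits some $K_{3,n}$ and some Möbius ladder.*

(b) *$\mu$ is bounded on the pairs $(G,Z)$ with $G\in\mathcal G$ if and only if $\mathcal G$ omits some $K_{3,n}$ and some $2\times n$ grid.*

This follows from the two theorems, since $N_k$, with or without its demand edges, has $K_{3,k}$ as a minor and is a minor of $K_{3,k+2}$.

Planar augmented graphs satisfy the hypothesis of Theorem 1 with $k=3$, but our constant is far larger than the sharp ones of [5]. The characterization concerns $\mu$ only: we prove no converse to Corollary 1 (see (2.1.1)).

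**1.6.** The earlier results closest to ours are the following.

(1.6.1) (Rothschild and Whinston [8]) If the capacities and demands at each vertex have an even sum, the cut condition guarantees an integer two-flow.

(1.6.2) (Seymour [10]) The pairs $(G,Z)$ with $\nu=\tau$ for all integer capacities are characterized by one forbidden configuration. Applied after subdividing the demand edges, this says that $\mu(G,Z)=0$ if and only if $(G,Z)$ does not contain $M_2$.

(1.6.3) (Seymour [11], Lomonosov [5]) For planar $G\cup Z$, the existence of an integer two-flow has a good characterization.

(1.6.4) (Korach and Penn [4]) If the augmented graph is planar and the cut condition holds, every demand can be met integrally to within one unit, for any number of commodities.

(1.6.5) (Naves [6]) The existence of an integer two-flow is NP-complete even for planar $G$ with all terminals on one face.

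Möbius ladders and complete bipartite graphs also occur among the unavoidable minors of large non-planar graphs of suitable connectivity, found by Ding, Oporowski, Thomas and Vertigan [2]. We use neither that result nor any other structure theorem for minors.

Passing to the sum and difference of two flows is Sakarovitch's device [9]. The description of tight cuts by strong components is due to Picard and Queyranne [7]. Section 3.3 takes the place of the planarity argument by which Lomonosov removes the backward arcs from his augmenting paths.

Section 2 proves Theorem 2 and prepares the proof of Theorem 1, which is completed in Section 3.

## 2. Preliminaries (valid for every graph)

**2.1. Proof of Theorem 2.** It suffices to treat the patterns themselves. Given an instance on a pattern contained in $(G,Z)$, give the representing edges their capacities in the pattern. Give capacity $d_1+d_2$ to the edges inside the representing sets, and $0$ to all others. The cut condition is preserved, and a delivery in $G$ contracts to a delivery in the pattern.

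In $M_{2k}$ put $(s_1,t_1,s_2,t_2)=(u_1,v_{2k},v_1,u_{2k})$ and $d_1=d_2=k$. Let the rungs have capacity $1$ and the other edges capacity $k$. Sending half a unit of each commodity through every rung meets the demands, so the cut condition holds.

Each of the $2k$ paths of a delivery crosses every cut $\{u_iu_{i+1},v_iv_{i+1}\}$. Hence both edges of this cut carry exactly $k$ paths, all in the direction of increasing index. By conservation at $u_i$, the net flow on each rung is zero. As its capacity is $1$, the rung is unused. All $2k$ paths are therefore misrouted.

In $N_{2k}$ put $(s_1,t_1,s_2,t_2)=(a_1,w_0,a_2,a_3)$, $d_1=2k$ and $d_2=k$. Let the two edges at $w_0$ have capacity $k$ and the other edges capacity $1$. The demands are met by giving weight $1/2$ to each of the paths $a_1w_ia_2w_0$, $a_1w_ia_3w_0$ and $a_2w_ia_3$, $i\ge1$.

Suppose a delivery has $n$ paths from $a_1$ to $w_0$. Among its paths from $a_2$ to $a_3$, let $n'$ avoid $w_0$ and $n''$ pass through $w_0$. Each $w_i$ with $i\ge1$ lies on at most one path, so

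$$n+n'\le2k,\qquad n+2n''\le2k,\qquad n'+n''\le k.$$

Twice the first inequality plus the other two gives $3(n+n'+n'')\le7k$. At least $2k/3$ of the $3k$ paths are thus misrouted. ∎

(2.1.1) **Remark.** In the second example every integer two-flow falls short of the demands by at least $2k/3$ in total. In the first, the loss of one unit suffices: send commodity 1 through the rungs $1,3,\dots,2k-1$ and commodity 2 through $2,4,\dots,2k-2$. This is why Theorem 2 gives no converse to Corollary 1.

**2.2.** From now on fix $c,d_1,d_2$ satisfying the cut condition. Replace every edge $e$ by $c(e)$ parallel edges of capacity $1$, and then delete edges as long as the cut condition survives. This creates no new pattern. We keep the name $G$ for the result.

Flows are antisymmetric functions on oriented edges, and $\operatorname{div}f(v)$ is the net outflow at $v$. For a function $b$ on vertices, $b(X)$ is its sum over $X$ and $\|b\|=\sum_v|b(v)|$. Put

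$$b^{\pm}=d_1(\mathbf 1_{s_1}-\mathbf 1_{t_1})\pm d_2(\mathbf 1_{s_2}-\mathbf 1_{t_2}).$$

The cut condition says that $|\delta X|\ge\max(|b^+(X)|,|b^-(X)|)$. Hence there are flows $h,g$ with values in $\{0,\pm1\}$ such that

$$\operatorname{div}h=b^+,\qquad \operatorname{div}g=b^-.$$

For any flow $\psi$ with values in $\{0,\pm1\}$, let $J(\psi)$ be the set of edges on which it vanishes. Let $D(\psi)$ be the digraph in which the edges of $J(\psi)$ have both directions and every other edge has the direction of $\psi$.

**2.3.** Give distinct numbers to the strong components of $D(g)$ so that the number never decreases along an arc. Let $x(v)$ be the number of the component containing $v$. Define $y(v)$ in the same way from $D(h)$. We regard $(x(v),y(v))$ as coordinates, and use words such as "right", "above" and "north-east" accordingly.

(2.3.1) **Proposition.** *The ends of every edge differ in at least one coordinate.*

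**Proof.** By minimality, the edge lies in a cut with $|\delta X|=b^+(X)$ or $|\delta X|=b^-(X)$. Then no arc of $D(h)$, respectively $D(g)$, enters $X$. ∎

Put $f_1=(g+h)/2$ and $f_2=(g-h)/2$. Then $f_1$ is a flow from $s_1$ to $t_1$, and $f_2$ is a flow from $t_2$ to $s_2$. Along an arc with $f_1>0$ we have $g\ge0$ and $h\ge0$, so neither coordinate decreases. Along an arc with $f_2>0$ we have $g\ge0\ge h$, so $x$ does not decrease and $y$ does not increase. By (2.3.1), both flows are acyclic.

The edges of $J(h)$ are horizontal and those of $J(g)$ are vertical. By (2.3.1) no edge is in both sets, so $|f_1|=|f_2|=1/2$ on all these edges. Following $f_1$ and $f_2$ forwards and backwards gives:

(2.3.2) *From each end of an edge of $J(g)\cup J(h)$ there are four paths, weakly monotone in both coordinates, going south-west to $s_1$, north-east to $t_1$, south-east to $s_2$ and north-west to $t_2$.*

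**2.4.** A *level* is the subgraph induced by the vertices with a given value of $y$. On an edge within a level, $g=1$ in the rightward direction. On an edge between two levels, $h=1$ in the upward direction.

Call $v$ *odd* if $\deg(v)-b^+(v)$ is odd. Since $b^+\equiv b^-\pmod 2$, the odd vertices are precisely the vertices of odd degree in $J(h)$, and also in $J(g)$.

**2.5.** We shall later modify $h$ inside the levels. For the rest of this section, let $h^*$ be any flow with values in $\{0,\pm1\}$ and divergence $b^+$. Put

$$J=J(h^*),\qquad \Delta(X)=b^-(X)-|\delta X\setminus J|,\qquad \Delta=\max_X\Delta(X)\ge0.$$

(2.5.1) **Proposition.** *Some delivery has at most $\Delta$ misrouted paths.*

**Proof.** Orient $E\setminus J$ by $h^*$. If $s_1\in X$ and $t_1\notin X$, the number of arcs leaving $X$ is

$$\tfrac12\bigl(|\delta X\setminus J|+b^+(X)\bigr)\ \ge\ \tfrac12\bigl(b^-(X)+b^+(X)-\Delta\bigr)=d_1-\Delta/2.$$

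Put $r=\min(d_1,\lfloor\Delta/2\rfloor)$. By Menger's theorem there are $d_1-r$ arc-disjoint paths from $s_1$ to $t_1$. The remaining arcs have divergence $r(\mathbf 1_{s_1}-\mathbf 1_{t_1})+d_2(\mathbf 1_{s_2}-\mathbf 1_{t_2})$, so they contain $r+d_2$ paths completing a delivery. At most $2r$ of these begin at $s_1$ or end at $t_1$. ∎

(2.5.2) **Proposition.** *If $\Delta>0$, there is a set $X$ with $\Delta(X)=\Delta$, containing $s_1,t_2$ but not $s_2,t_1$, with the following property. For each edge $uv\in J$ with $u\in X$ and $v\notin X$, the vertex $u$ lies on a directed walk from $s_1$ to $t_2$ in $D(h^*)[X]$, and $v$ lies on a directed walk from $s_2$ to $t_1$ in $D(h^*)[V\setminus X]$.*

**Proof.** Among the sets with $\Delta(X)=\Delta$, choose one minimizing $|J\cap\delta X|$. We have $b^-(X)>|\delta X\setminus J|\ge|b^+(X)|$, which places the terminals as stated.

Consider reachability within each side of the cut. Let $U$ be one of the following four sets:

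(i) the vertices of $X$ not reachable from $s_1$;

(ii) the vertices of $V\setminus X$ not reachable from $s_2$;

(iii) the vertices of $X$ from which $t_2$ is not reachable;

(iv) the vertices of $V\setminus X$ from which $t_1$ is not reachable.

The set $U$ contains at most one terminal. Let $d$ be the demand of that terminal, or $0$ if there is none. Let $n$ be the number of edges between $U$ and the rest of its side; none of them is in $J$. Let $n'$ be the number of edges outside $J$ between $U$ and the other side.

In (i) and (ii), the $n$ edges all leave $U$, and $b^+(U)=-d$. In (iii) and (iv), they all enter $U$, and $b^+(U)=d$. In every case $n'\ge n+d$.

Move $U$ to the other side. Then $b^-(X)$ decreases by $d$ and $|\delta X\setminus J|$ decreases by at least $d$, so $\Delta(X)$ remains maximal. The set $J\cap\delta X$ loses its edges incident with $U$ and gains none. By the choice of $X$, there are no such edges. ∎

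## 3. Excluded-pattern arguments

**3.1.** Assume from now on that $(G,Z)$ contains neither $M_k$ nor $N_k$. The following statement will be used three times.

(3.1.1) **Proposition.** *Name the terminals $p,q,p',q'$ so that $Z=\{qp',q'p\}$. Let $A,A'$ be vertex-disjoint digraphs whose arcs are orientations of edges of $G$. Let $R_1,\dots,R_n$ be vertex-disjoint paths of $G$, where $R_i$ joins $u_i\in A$ to $v_i\in A'$ and has no other vertex in $A\cup A'$. Suppose that*

(a) *each $u_i$ lies on a directed walk from $p$ to $q$ in $A$, and each $v_i$ on a directed walk from $p'$ to $q'$ in $A'$;*

(b) *for $i<j$, there is no directed path from $u_j$ to $u_i$ in $A$, and none from $v_j$ to $v_i$ in $A'$.*

*Then $n<k^3$.*

**Proof.** Reachability partially orders the $u_i$, and also the $v_i$. Suppose first that one of these orders has an antichain of size $k+1$. By symmetry, and after discarding the other indices, let it be $u_1,\dots,u_{k+1}$.

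Let $U_i$ be the strong component of $A$ containing $u_i$. Neither $p$ nor $q$ lies in any $U_i$. For each $i$, take a directed path from $p$ to $U_i$, stopped just before it first enters $U_i$. Let $P$ be the union of their vertex sets. Define $Q$ similarly from paths that leave $U_i$ for the last time and end at $q$. Since no $u_i$ reaches another, the sets $P,Q,U_1,\dots,U_{k+1}$ are disjoint. They are connected, and every $U_i$ is adjacent to $P$ and $Q$.

Let $Q'$ be the set of vertices reachable from $v_{k+1}$ in $A'$; it contains $q'$. By (b), directed paths from $p'$ to $v_1,\dots,v_k$ avoid $Q'$. Let $P'$ consist of such paths, together with a directed path from $p'$ to $Q'$ stopped just before it enters $Q'$. Then $N_k$ is represented by

$$a_1=P,\quad a_2=Q,\quad a_3=P',\quad w_0=U_{k+1}\cup R_{k+1}\cup Q',\quad w_i=U_i\cup(R_i-v_i)\ \ (1\le i\le k),$$

a contradiction.

So if $n\ge k^3$, two applications of Dilworth's theorem [1] give $k$ indices, say $1,\dots,k$, forming a chain in both orders. By (a) and (b), $A$ has a directed walk through $p,u_1,\dots,u_k,q$ in this order. Label each of its vertices by the largest $i\le k$ such that $u_i$ reaches it, or by $1$ if there is none. Labels do not decrease along the walk, and $u_i$ has label $i$.

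The label classes are thus disjoint and connected, consecutive classes are adjacent, the first contains $p$ and the last contains $q$. Do the same in $A'$. Together with $R_1,\dots,R_k$ this gives $M_k$, again a contradiction. ∎

**3.2.** Put $m=8k^4$.

(3.2.1) **Proposition.** *Every level has at most $m$ odd vertices.*

**Proof.** Let the level be $y=0$. At each of its odd vertices $v$ choose a horizontal edge $vv'\in J(h)$ and a vertical edge $vv''\in J(g)$.

Consider odd vertices with distinct values of $x$ and with $v''$ above $v$. By (2.3.2), each $v$ lies on a walk from $s_1$ to $s_2$ in $\{y\le0\}$, and each $v''$ on a walk from $t_2$ to $t_1$ in $\{y>0\}$. Along these walks $x$ never decreases. Proposition (3.1.1), applied to the edges $vv''$ ordered by $x$, shows that there are fewer than $k^3$ such vertices. The same holds when $v''$ is below $v$. So the odd vertices of the level have fewer than $2k^3$ values of $x$.

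It remains to show that fewer than $4k$ odd vertices have the same coordinates, say $(0,0)$. Otherwise $k$ of them agree in the directions of $vv'$ and $vv''$. We use only (2.3.1) and (2.3.2), which are invariant under reflection in the axes, up to renaming the terminals. So assume that $v'$ is to the right of $v$ and $v''$ is above it.

Let these $k$ vertices represent $w_1,\dots,w_k$. Their south-west paths are nontrivial: if $s_1$ had coordinates $(0,0)$, all $k\ge2$ vertices would equal $s_1$, by (2.3.1). Let these paths, without their first vertices, represent $a_1$. This set lies in $\{x\le0,\ y\le0\}\setminus\{(0,0)\}$.

For one of the $k$ vertices, take the north-east paths from $v'$ and from $v''$. They end at $t_1$, which therefore lies in $\{x>0,\ y>0\}$. Let their parts in this quadrant represent $w_0$.

The rest of the first path, together with the south-east paths from all the $v'$, represents $a_2$. It lies in $\{x>0,\ y\le0\}$. The rest of the second, together with the north-west paths from all the $v''$, represents $a_3$. It lies in $\{x\le0,\ y>0\}$. These sets form $N_k$, a contradiction. ∎

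**3.3.** Fix a level $K$ with edge set $F$. In 3.3 and 3.4, flows on $F$ are recorded by their values in the rightward direction, and divergences are computed in $K$. Thus $g=1$ on $F$. Put $\eta=\operatorname{div}(h|_F)$.

For $W\subseteq F$, let $\chi_W$ be its indicator function. Let $\kappa(W)$ be the least number of rightward paths into which $W$ can be partitioned. Since the rightward orientation is acyclic, $\|\operatorname{div}\chi_W\|=2\kappa(W)$.

A *state* is a function $\psi\colon F\to\{0,\pm1\}$, and a *$\psi$-path* is a directed path of $D(\psi)$. The *runs* of a path in $K$ are its maximal subpaths on which $x$ is monotone. Consecutive runs meet at a *turn*. This is a *right turn* if $x$ has a local maximum there, and a *left turn* otherwise.

(3.3.1) **Proposition.** *Let $\psi$ be a state, let $J(\psi)\subseteq W\subseteq F$, and put*

$$B=\|\operatorname{div}\chi_W\|+\|\operatorname{div}(\psi\chi_W)\|+\|\operatorname{div}\psi-\eta\|.$$

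*Suppose there is a $\psi$-path from $u$ to $v$ with no edge in $W$. Then $\psi$ can be changed, keeping its divergence, its zero set and its values on $W$, so that there is such a path with at most $16k^6+4B+18$ runs.*

**Proof.** The permitted changes preserve $B$. Among all permitted states and paths, choose $\psi$ and $\sigma$ so that $\sigma$ has the fewest runs. Suppose that their number exceeds the bound. We first record an exchange rule.

(3.3.2) *Let $S$ be a $\psi$-path with no edge in $W\cup\sigma$, meeting $\sigma$ in exactly its two ends. Replacing the segment of $\sigma$ between these ends by $S$ does not decrease the number of runs.*

If $S$ goes from the earlier end to the later one, the new path is a $\psi$-path. Otherwise $S$ and the segment form a directed cycle. Reversing $\psi$ on this cycle is a permitted change and makes the new path directed. This proves (3.3.2).

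Let $F_1$ and $F_2$ be the sets of edges of $F\setminus(W\cup\sigma)$ with $\psi=1$ and $\psi=-1$, respectively. A rightward path in $F_1$ is a $\psi$-path, and one in $F_2$ is the reverse of a $\psi$-path.

(3.3.3) *A rightward path in $F_\alpha$ that begins at a right turn, or ends at a left turn, has no other vertex on $\sigma$.*

Suppose it begins at a right turn $w$, and let $S$ be its part up to the first return to $\sigma$. The return is strictly to the right of $w$, so it is on neither of the two runs at $w$. The replacement in (3.3.2) deletes one of these runs completely, while $S$ merely prolongs the other. The number of runs decreases, which is impossible. Left turns are treated symmetrically.

Next we join most turns to the terminals. We have

$$\chi_{F_\alpha}=\tfrac12(1\pm\psi)(1-\chi_W-\chi_\sigma),\qquad f_\alpha|_F=\tfrac12(1\pm h),$$

with the upper sign for $\alpha=1$. The function $\operatorname{div}\chi_\sigma$ equals $-2$ at right turns, $2$ at left turns, $\pm1$ at $u,v$, and $0$ elsewhere. Also $\operatorname{div}(\psi\chi_\sigma)=\mathbf 1_u-\mathbf 1_v$. Writing $\varphi_\alpha=\operatorname{div}(f_\alpha|_F)$, we obtain

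$$\operatorname{div}\chi_{F_\alpha}=\varphi_\alpha+\mathbf 1_{\text{right turns}}-\mathbf 1_{\text{left turns}}+\varepsilon_\alpha,\qquad\|\varepsilon_\alpha\|\le B/2+2.\tag{3.3.4}$$

Call a right turn *$\alpha$-bad* if no rightward path in $F_\alpha$, even a trivial one, leads from it to a vertex with $\varphi_\alpha<0$. Let $U$ be the set of vertices reachable from the $\alpha$-bad right turns by rightward paths in $F_\alpha$. Then $\operatorname{div}\chi_{F_\alpha}(U)\le0$ and $\varphi_\alpha(U)\ge0$. By (3.3.3), $U$ contains no left turn. Summing (3.3.4) over $U$ shows that at most $B/2+2$ right turns are $\alpha$-bad.

Likewise, call a left turn *$\alpha$-bad* if it cannot be reached by a rightward path in $F_\alpha$ from a vertex with $\varphi_\alpha>0$. There are at most $B/2+2$ of these. Call a run *good* if both its ends are turns that are bad for neither $\alpha$. At most $2(2B+8)+2$ runs are not good, so more than $16k^6$ are good.

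A vertex of $K$ with $\varphi_\alpha<0$ is the sink of $f_\alpha$, or else $f_\alpha$ leaves it by an edge outside $F$. In the latter case we can follow $f_\alpha$ to its sink, staying strictly above $K$ if $\alpha=1$ and strictly below if $\alpha=2$. Similarly, a vertex with $\varphi_\alpha>0$ is the source of $f_\alpha$, or is reached from that source along $f_\alpha$, from below $K$ if $\alpha=1$ and from above if $\alpha=2$.

A good run with left end $\ell$ and right end $r$ therefore has four *arms*:

- two *lower* arms, from $s_1$ to $\ell$ and from $r$ to $s_2$;
- two *upper* arms, from $t_2$ to $\ell$ and from $r$ to $t_1$.

Along each arm $x$ never decreases. By (3.3.3), each arm meets $\sigma$ only in its end $\ell$ or $r$. The part of a lower arm in $K$ is directed by $\psi$ towards $\sigma$, and its remainder lies below $K$. The part of an upper arm in $K$ is directed by $\psi$ away from $\sigma$, and its remainder lies above $K$.

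If at least three runs lie between two good runs, an upper arm of one cannot meet a lower arm of the other. Indeed, they could meet only in $K$. They would then contain a $\psi$-path with at most two runs that bypasses at least three whole runs of $\sigma$, contrary to (3.3.2).

Take every fourth good run; this gives more than $4k^6$ runs. By the Erdős–Szekeres theorem on monotone subsequences, they include runs $Q_1,\dots,Q_{2k^3}$ whose left ends have nondecreasing $x$ and which occur in this order along $\sigma$ or its reverse.

Let $A$ consist of $Q_1,Q_3,\dots$ and their lower arms, directed from $s_1$ to $s_2$. Let $A'$ consist of $Q_2,Q_4,\dots$ and their upper arms, directed from $t_2$ to $t_1$. These digraphs are disjoint. Let $R_i$ be the segment of $\sigma$ between $Q_{2i-1}$ and $Q_{2i}$. The $k^3$ paths $R_i$ are disjoint, and their interiors avoid $A\cup A'$.

Condition (a) of (3.1.1) holds with $(p,q,p',q')=(s_1,s_2,t_2,t_1)$. A directed path of $A$ or $A'$ from $Q_j$ to a different $Q_i$ leaves $Q_j$ at its right end and enters $Q_i$ at its left end. Since $x$ never decreases along it, $i>j$. So (b) holds too, contradicting (3.1.1). ∎

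**3.4.** We now rebuild $h$ on the level, one pair of odd vertices at a time.

(3.4.1) **Proposition.** *There is a state $\psi$ with $\operatorname{div}\psi=\eta$ and $\kappa(J(\psi))\le C_1(k)$, where $C_1(k)=2^{O(k^8)}$.*

**Proof.** We maintain a state $\psi$ with two properties:

- $J(\psi)$ is a forest;
- the *error* $\operatorname{div}\psi-\eta$ takes values in $\{0,\pm1\}$ and vanishes outside the odd vertices.

By parity, every vertex of odd degree in $J(\psi)$ is then an odd vertex. By (3.2.1), $J(\psi)$ is an edge-disjoint union of at most $m/2$ paths.

To start, decompose $J(h)\cap F$ into cycles and paths pairing the odd vertices of $K$, and add to $h|_F$ a unit flow along each. The resulting state has no zeros and has both properties. Each of the following phases removes the error at two vertices, so there are at most $m/2$ phases.

At the beginning of a phase choose a vertex $o$ with error $1$, and let $T$ be the set of vertices with error $-1$. For every state $\psi$ with the present divergence there is a $\psi$-path from $o$ to $T$. Indeed, a path decomposition of $\psi-h|_F$ contains a path from $o$ to $T$, and in its direction $\psi>h\ge-1$.

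Put $W=J(\psi)$. We enlarge the forest $W$ so that, in its component $S$ containing $o$, every path starting at $o$ is a $\psi$-path. (Possibly $S=\{o\}$.) The other components will have only edges of $J(\psi)$. Both conditions hold initially.

Call a $\psi$-path a *link* if it starts in $S$, ends in $(T\cup V(W))\setminus S$, and has no inner vertex in $S\cup T\cup V(W)$. A link has no edge in $W$. As long as $S\cap T=\emptyset$, a $\psi$-path from $o$ to $T$ contains a link.

Apply (3.3.1) to this link. The resulting path has the same ends, so it contains a link with at most $16k^6+4B+18$ runs. Add the latter to $W$. The conditions on $W$ are preserved. Each step reaches $T$ or absorbs a nontrivial component of $J(\psi)$, so the phase has at most $m/2+1$ steps.

On $W$, the state $\psi$ is the sum of the unit flows along the links added so far. Hence at each step

$$B\le2\kappa(W)+(m+2)+m,$$

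and the step replaces $\kappa(W)$ by at most $9\kappa(W)+O(k^6)$.

When $S$ meets $T$, subtract from $\psi$ a unit flow along a path in $S$ from $o$ to a vertex of $T$. This gives a state in which the errors at these two vertices vanish. Its zero set lies in $W$ and so is a forest. As noted above, this forest is an edge-disjoint union of at most $m/2$ paths. Two paths in the forest $W$ intersect in at most one subpath, so the new zero set has $\kappa\le(m/2)\,\kappa(W)$.

Altogether there are $O(m^2)$ steps and at most $m/2$ phases, starting from $\kappa=0$. This gives the bound $2^{O(m^2)}=2^{O(k^8)}$. ∎

**3.5. Proof of Theorem 1.** On every level replace $h$ by the state from (3.4.1), and call the resulting flow $h^*$. Then $\operatorname{div}h^*=b^+$. The edges between levels are unchanged. Hence $y$ never decreases along an arc of $D(h^*)$, and each edge of $J=J(h^*)$ lies within a level.

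By (2.5.1) it suffices to bound $\Delta$. Assume $\Delta>0$ and take $X$ from (2.5.2). Choose one edge of $J\cap\delta X$ from each level that has one, and order these edges by $y$. They satisfy the hypotheses of (3.1.1) with

$$A=D(h^*)[X],\qquad A'=D(h^*)[V\setminus X],\qquad(p,q,p',q')=(s_1,t_2,s_2,t_1).$$

So fewer than $k^3$ levels contain an edge of $J\cap\delta X$.

The net flow of $g$ out of $X$ is $b^-(X)$. The edges outside $J$ contribute at most $|\delta X\setminus J|$ to it. In each level, $J$ is partitioned into at most $C_1(k)$ rightward paths. Along each of these $g=1$, so each contributes at most $1$. Levels with no edge in $J\cap\delta X$ contribute nothing through $J$. Therefore

$$\Delta=b^-(X)-|\delta X\setminus J|\le k^3C_1(k).$$

The hypothesis of the theorem does not depend on which end of each $z_\alpha$ is the source. Theorem 1 follows with $C(k)=k^3C_1(k)$. ∎
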